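\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\Regret}{\mathrm{Regret}}
\newcommand{\Violation}{\mathrm{Violation}}
\newcommand{\proj}{\mathrm{proj}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\hatK}{\widehat{\mathcal{K}}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{Constrained Online Convex Optimization\\
against Comparators Feasible in Hindsight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
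In online convex optimization with i.i.d.\ constraints, the learner is charged for the realized constraints, while the comparator is required to satisfy the expected one. We ask whether the learner can also compete with every action that satisfies the sum of the realized constraints. If the losses are independent of the constraints, it can do so with $O(\sqrt T)$ regret and $\widetilde O(\sqrt T)$ violation in every dimension. If the losses may react to past constraints, the dimension $d$ and the Slater margin $\eps$ both matter. Up to logarithmic factors, the learner must then pay either $\min\{T,d/\eps\}$ in regret or $\min\{\eps T,\sqrt{d\eps T}\}$ in violation, and either payment suffices. Without an assumption on the margin, the minimax rate is $\widetilde\Theta(\sqrt T+d^{2/3}T^{1/3})$ for $d\le T$, compared with the $\sqrt{dT}$ given by uniform convergence. The optimal rates are attained by a first-order primal-dual algorithm that saves part of its budget while the multiplier is small and spends it later.
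\end{abstract}

\section{Introduction}

In Constrained Online Convex Optimization (COCO), a learner repeatedly picks a point $x_t$ in a convex set $\calX\subseteq\bbR^d$ and then sees a convex loss $f_t$ and a convex constraint $g_t$. One may think of $g_t(x_t)$ as the amount spent in round $t$ minus the budget for that round. After $T$ rounds the learner wants small total overspending $\sum_t g_t(x_t)$, and small regret against a class of fixed comparators.

The most direct class consists of the actions that would have stayed within the same total budget,
\[
 \hatK=\Big\{u\in\calX:\ \sum_{t=1}^T g_t(u)\le 0\Big\}.
\]
We call these actions \emph{feasible in hindsight}. \citet{mannor2009} showed that no learner can compete with $\hatK$ when the constraints are adversarial, and later work turned to other classes. For i.i.d.\ constraints with mean $\bar g$, the standard class is
\[
 \calK=\{u\in\calX:\ \bar g(u)\le 0\}.
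\]
\citet{yu2017} obtained $O(\sqrt T)$ regret and violation against $\calK$ under Slater's condition, which says that the \emph{margin} $\eps=-\min_{\calX}\bar g$ is positive. \citet{yu2026} removed this condition at the cost of a logarithm in the violation. Their bounds involve neither $\eps$ nor $d$. They assume that the losses, and hence the comparator, are independent of the sampled constraints.

This leaves a natural case unexamined. The class $\hatK$ was given up because of adversarial constraints. \emph{Can one compete with it when the constraints are i.i.d.?} The question is not answered by saying that $\hatK$ approximates $\calK$. Averages of convex Lipschitz functions converge uniformly only at rate $\sqrt{d/T}$ \citep{shalev2009,feldman2016}, so $\hatK$ can contain actions that are far from feasible in expectation. Relaxing the constraint enough to cover all of them costs $\widetilde O(\sqrt{dT})$ in violation. We know of no better bound in the literature, and of no lower bound that grows with $d$ for i.i.d.\ constraints.

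\subsection{Our Contributions}

We determine the cost of competing with $\hatK$ up to logarithmic factors. Table~\ref{tab:comparison} lists the upper bounds.
\begin{itemize}
\item When the losses are independent of the constraints, the cost is nil. After a shift of the constraint by $\widetilde O(1/\sqrt T)$, the guarantees of \citet{yu2026} hold against $\hatK$ in every dimension (Theorem~\ref{thm:oblivious}).

\item When the losses may depend on past constraints, we give an algorithm with two tunings (Theorem~\ref{thm:upper}). One adds $\widetilde O(\min\{\eps T,\sqrt{d\eps T}\})$ to the violation. The other adds $\widetilde O(d/\eps)$ to the regret. The second relies on a new \emph{savings term} in the dual update.

\item Every algorithm pays one of these two prices, even if it knows the distribution of the constraints (Theorem~\ref{thm:lower}). For a given margin, the minimax value of the larger of regret and violation is therefore
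\[
 \widetilde\Theta\Big(\sqrt T+\min\big\{\eps T,\ \sqrt{d\eps T},\ d/\eps\big\}\Big)
\]
(Corollary~\ref{cor:margin}). This is not monotone in $\eps$. For $d\le T$, it is $\sqrt T$ when Slater's condition fails and $\sqrt T+d$ when the margin is a constant, and it peaks near $\eps=(d/T)^{1/3}$.

\item With no assumption on the margin, the minimax rate is $\widetilde\Theta(\sqrt T+d^{2/3}T^{1/3})$, and we also find the trade-off between regret and violation (Corollary~\ref{cor:free}). So $\widetilde O(\sqrt T)$ guarantees are possible exactly when $d=\widetilde O(T^{1/4})$. When $d$ is of order $T$, the impossibility result of \citet{mannor2009} holds even for i.i.d.\ constraints.
\end{itemize}

Section~\ref{sec:prelim} sets up the problem. Sections~\ref{sec:algorithm} and~\ref{sec:role} describe the algorithm and the reason for the savings term. Section~\ref{sec:results} states the results, which are proved in Sections~\ref{sec:oblivious}--\ref{sec:lower} and Appendix~\ref{app:deferred}. Appendix~\ref{app:aux} states the known results that we use.

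\begin{table}[t]
\caption{Guarantees under i.i.d.\ constraints, without logarithmic factors. Oblivious losses are independent of the constraints, and adaptive losses may depend on past constraints. The last row assumes $d\le T$ and uses no knowledge of $\eps$.}
\label{tab:comparison}
\begin{center}\small
\begin{tabular}{lllll}
\toprule
Result & Class & Losses & Regret & Violation\\
\midrule
\citet{yu2017} & $\calK$ & adaptive & $\sqrt T$ & $\sqrt T/\eps$\\
\citet{yu2026} & $\calK$ & oblivious & $\sqrt T$ & $\sqrt T$\\
\quad + uniform convergence & $\calK\cup\hatK$ & oblivious & $\sqrt T$ & $\sqrt{dT}$\\
\midrule
Theorem~\ref{thm:oblivious} & $\calK\cup\hatK$ & oblivious & $\sqrt T$ & $\sqrt T$\\
Theorem~\ref{thm:upper}(a) & $\calK\cup\hatK$ & adaptive & $\sqrt T$ & $\sqrt T+\min\{\eps T,\sqrt{d\eps T}\}$\\
Theorem~\ref{thm:upper}(b) & $\calK\cup\hatK$ & adaptive & $\sqrt T+d/\eps$ & $\sqrt T$\\
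Corollary~\ref{cor:free} & $\calK\cup\hatK$ & adaptive & $\sqrt T+d^{2/3}T^{1/3}$ & $\sqrt T+d^{2/3}T^{1/3}$\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\subsection{Related Work}

Work on COCO with random constraints defines feasibility through the mean. Besides the papers above, \citet{wei2020} replace Slater's condition by bounded multipliers, and \citet{kim2023} allow Markovian data. \citet{aggarwal2026} considers constraints observed with noise and shows that violation of order $\sqrt{T\log T}$ is optimal at $O(\sqrt T)$ regret. There the comparator may be chosen in hindsight, but it must satisfy the noise-free constraints. For adversarial constraints, comparators are required to be feasible in every round \citep{sinha2024} or over every window of a given length \citep{liakopoulos2019}. \citet{bernasconi2025} recover stochastic guarantees for finitely many actions when the input arrives in random order.

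Our proofs borrow from offline stochastic convex optimization. \citet{guigues2017} give dimension-free confidence bounds for the optimal value of a sampled convex program, and Lemma~\ref{lem:value} is a statement of that kind. \citet{carmon2024} bound the sample complexity of empirical risk minimization by splitting a convex function into a tangent at the population minimizer and a nonnegative Bregman remainder. Lemma~\ref{lem:overfit} is a martingale version of their argument. We apply it to a multiplier-weighted average of tangents at the learner's past actions, and this choice leads to the savings term. Our lower bound places the packing construction of \citet{feldman2016} inside a two-phase ``spend or save'' instance of the type used by \citet{mannor2009} and \citet{immorlica2022}.

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm, $[a]_+=\max\{a,0\}$ and $[T]=\{1,\dots,T\}$. The horizon $T\ge2$ is known. The symbols $O$ and $\Omega$ hide absolute constants, and a tilde also hides powers of $\log T$. The set $\calX\subseteq\bbR^d$ is compact and convex, and all $f_t,g_t$ are convex. The constraints are drawn i.i.d.\ from a distribution $\calD$, and $\bar g(x)=\bbE[g_1(x)]$. Subgradients $\nabla g_t(x)$ are given by a fixed jointly measurable selection.

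\begin{assumption}\label{as:bounded}
The diameter of $\calX$ is at most $1$, and $\|\nabla f_t\|\le1$, $\|\nabla g_t\|\le1$ and $|g_t|\le1$ on $\calX$.
\end{assumption}
\begin{assumption}\label{as:feasible}
The margin $\eps=-\min_{x\in\calX}\bar g(x)$ is nonnegative.
\end{assumption}

Other bounds reduce to Assumption~\ref{as:bounded} by rescaling. Assumption~\ref{as:feasible} says only that $\calK\neq\emptyset$. We distinguish two ways of generating the losses.
\begin{itemize}
\item \textbf{Oblivious Losses:} The sequence $f_1,\dots,f_T$ is independent of $g_1,\dots,g_T$, as in \citet{yu2026}.
\item \textbf{Adaptive Losses:} The loss $f_t$ may depend on $x_1,g_1,\dots,x_t,g_t$, as in \citet{yu2017}. Formally, there is a filtration $\{\calF_t\}$ such that $x_t$ is $\calF_{t-1}$-measurable, $f_t$ and $g_t$ are $\calF_t$-measurable, and $g_t$ is independent of $\calF_{t-1}$.
\end{itemize}
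In both cases we measure
\[
 \Regret(T)=\max_{u\in\calK\cup\hatK}\sum_{t=1}^T\big(f_t(x_t)-f_t(u)\big),
 \qquad
 \Violation(T)=\sum_{t=1}^T g_t(x_t).
\]
Both quantities are at most $T$. Taking the union makes the regret well defined when $\hatK$ is empty, and makes it at least as large as the usual one. Our lower bounds use only comparators in $\hatK$. The \emph{minimax rate} of a class of instances is the infimum over algorithms of the supremum over the class of $\max\{\bbE[\Regret(T)],\bbE[\Violation(T)]\}$.

We denote the tangent of $g_t$ at $x$, and its mean, by
\[
 \ell_t(u;x)=g_t(x)+\nabla g_t(x)^\top(u-x),\qquad \bar\ell(u;x)=\bbE[\ell_1(u;x)].
\]
By convexity, $\ell_t(\cdot;x)\le g_t$ and $\bar\ell(\cdot;x)\le\bar g$ on $\calX$. Given a confidence level $\delta\in(0,1)$, put
\begin{equation}\label{eq:constants}
 \iota=\log(10T/\delta),\qquad \nu=15\sqrt{T\iota},\qquad \kappa=d\log(3T)+\iota .
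\end{equation}
Up to logarithms, $\nu$ is $\sqrt T$ and $\kappa$ is $d$.

\section{A Primal-Dual Algorithm with Savings}\label{sec:algorithm}

Algorithm~\ref{alg:savings} is designed for adaptive losses. It runs projected subgradient descent on $f_t+\lambda_tg_t$ and updates the multiplier $\lambda_t$ multiplicatively. Each round uses one constraint value, two subgradients and one projection onto $\calX$.

\begin{algorithm}[t]
\caption{COCO with savings}\label{alg:savings}
\textbf{Input:} horizon $T$; violation parameter $A\ge\sqrt T$; regret parameter $W\in[1,T]$.\\
\textbf{Initialize:} $x_1\in\calX$, $\lambda_1=M_0=1/A$, $\Lambda_0=W$, $S_0=0$.
\begin{algorithmic}
\For{$t=1,\dots,T$}
\State Play $x_t$ and observe $\nabla f_t(x_t)$, $g_t(x_t)$ and $\nabla g_t(x_t)$
\State $M_t=\max\{M_{t-1},\lambda_t\}$, \ $\Lambda_t=\Lambda_{t-1}+\lambda_t$, \ $s_t=W/\Lambda_t$, \ $S_t=S_{t-1}+s_t$
\State $x_{t+1}=\proj_\calX\big(x_t-\eta_t(\nabla f_t(x_t)+\lambda_t\nabla g_t(x_t))\big)$, where $\eta_t=1/(\sqrt T(1+M_t))$
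\State $R_t=A\,(M_t-M_{t-1})/M_t+(S_t/T-s_t)$
\State $\lambda_{t+1}=\lambda_t\big(1+(g_t(x_t)-R_t)/(8A)\big)$
\EndFor
\end{algorithmic}
\end{algorithm}

The regularizer $R_t$ is the amount by which the constraint is relaxed in round $t$. It has two parts.
\begin{itemize}
\item The first part relaxes the constraint whenever the multiplier reaches a new maximum. Its total will be $O(A\log T)$, so $A$ sets the violation.
\item The second part, $S_t/T-s_t$, is the savings term. In round $t$ the algorithm sets aside $s_t$ units of budget, and it releases this deposit at rate $s_t/T$ from then on. Releases never exceed deposits, so the term adds nothing to the violation bound. It costs $O(W\log T)$ in regret.
\end{itemize}

\section{The Role of the Savings Term}\label{sec:role}

This section is informal, ignores logarithms, and is not used in the proofs.

\subsection{Key Mechanism}

Let $\bar\lambda=\frac1T\sum_t\lambda_t$. For a comparator $u$, define
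\begin{equation}\label{eq:omegaH}
 \omega(u)=T\bar g(u),\qquad H(u)=\sum_{t=1}^T\lambda_t\big(\bar g(u)-\bar\ell(u;x_t)\big)\ge0 .
\end{equation}
If $u\in\hatK$ and $\omega(u)>0$, then $\omega(u)$ is budget that $u$ receives for free because the sample favors it. The quantity $H(u)$ is a weighted sum of Bregman divergences of $\bar g$. It is the slack in the subgradient inequality, which regret analyses usually discard. If we keep it, the regret against $u$ is bounded by the usual terms plus
\[
 \bar\lambda\,\omega(u)-H(u)-\sum_{t=1}^T\lambda_tR_t .
\]
Uniform convergence gives only $\omega(u)\lesssim\sqrt{dT}$.

However, $\omega(u)$ and $H(u)$ are linked. Affine functions concentrate at a dimension-free rate, so $u$ can gain much only from the gap between $g_t$ and its tangents. Average the tangents of $g_t$ at $x_1,\dots,x_t$ with weights $\lambda_1,\dots,\lambda_t$. The expected gap at $u$ is then at most about $H(u)/\Lambda_t$, and a variance-sensitive bound gives
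\[
 \omega(u)\ \lesssim\ \sqrt T+d+\sqrt{d\,H(u)\sum_{t=1}^T\frac1{\Lambda_t}}
 \ \lesssim\ \sqrt T+d+\frac dW\,H(u)+\sum_{t=1}^T\frac W{\Lambda_t}.
\]
A margin $\eps$ forces $\bar\lambda\lesssim1/\eps$. So for $W\approx d/\eps$, the term $-H(u)$ cancels the multiple of $H(u)$ in $\bar\lambda\,\omega(u)$. The last sum does not depend on $u$, and it is exactly the total deposit $S_T$. Releasing the deposits earns $\bar\lambda S_T-W$, while making them costs $\sum_t\lambda_ts_t\approx W$.

\subsection{Comparison with Existing Dual Updates}

Multipliers that grow exponentially in the violation were used by \citet{sinha2024}. The idea of subtracting a regularizer whose weighted sum cancels an unwanted term is due to \citet{yu2026}, and the first part of our $R_t$ is a running-maximum variant of theirs. Their regularizer is always positive. Ours is typically negative early on, so the algorithm leaves budget unused even when the losses reward spending it. Some such behavior is necessary. On the instance of Section~\ref{sec:lower} with constant margin, any algorithm whose regret and violation are both $o(\sqrt{dT})$ must underspend by $\Omega(\sqrt{dT})$ in the first half of the horizon.

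\section{Main Results}\label{sec:results}

\subsection{Oblivious Losses}

\begin{theorem}\label{thm:oblivious}
Consider oblivious losses. Let $\delta\in(0,1/2)$ and $\alpha=(2+\sqrt{2\log(1/\delta)})/\sqrt T$. Run the algorithm of \citet{yu2026}, as in Lemma~\ref{lem:source}, on the constraints $g_t-\min\{\alpha,1\}$. With probability at least $1-2\delta$,
\[
 \Regret(T)=O\big(\sqrt T+\sqrt{\log(1/\delta)}\big),\qquad
 \Violation(T)=O\big(\sqrt T\log(T/\delta)+\log^{3/2}(T/\delta)\big).
\]
For $\mu$-strongly convex losses the regret is $O_\mu(\log T+\sqrt{\log(1/\delta)})$.
\end{theorem}

\subsection{Adaptive Losses}

\begin{theorem}\label{thm:upper}
Consider adaptive losses, and run Algorithm~\ref{alg:savings} with $A\ge5\nu$ and $W\in[1,T]$. Suppose that at least one of the following holds:
\[
 \textup{(a)}\quad A\ge5\nu+21\min\big\{\eps T,\sqrt{\kappa\eps T}\big\},
 \qquad\qquad
 \textup{(b)}\quad \eps W\ge5\kappa .
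\]
Then, with probability at least $1-\delta$,
\[
 \Regret(T)=O\big(\sqrt T+W\log T\big),\qquad \Violation(T)=O(A\log T).
\]
\end{theorem}

Condition (a) covers small margins and condition (b) covers large ones. The algorithm need not know which of them holds. The next theorem shows that nothing is gained by splitting the payment between regret and violation.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c\in(0,1)$ with the following property. Let $T$ be even, $d\ge1/c$ and $1/(cT)\le\eps\le c$. There are a set $\calX\subseteq\bbR^d$, a distribution $\calD$ with margin $\eps$, and two adaptive strategies producing affine losses, such that every algorithm satisfies
\[
 \bbE[\Regret(T)]\ge c\min\{T,d/\eps\}
 \qquad\text{or}\qquad
 \bbE[\Violation(T)]\ge c\min\big\{\eps T,\sqrt{d\eps T}\big\}
\]
against one of the two strategies. The algorithm may be randomized, may know $\calD$, and may observe the whole functions $f_t$ and $g_t$ after each round.
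\end{theorem}

\subsection{Minimax Rates}

In the two corollaries, $T$ is even and $c$ is the constant of Theorem~\ref{thm:lower}.

\begin{corollary}\label{cor:margin}
For $d\ge1$ and $0\le\eps\le c$, the minimax rate of the $d$-dimensional instances with adaptive losses and margin $\eps$ is
\[
 \widetilde\Theta\Big(\sqrt T+\min\big\{\eps T,\ \sqrt{d\eps T},\ d/\eps\big\}\Big).
\]
\end{corollary}

\begin{corollary}\label{cor:free}
Let $1\le d\le T$, and consider all $d$-dimensional instances with adaptive losses, whatever their margin.
\begin{enumerate}
\item[(i)] For every $V\ge\max\{\sqrt T,d\}$, one tuning of Algorithm~\ref{alg:savings} guarantees on all instances
\[
 \bbE[\Violation(T)]=O(V\log^2T),\qquad
 \bbE[\Regret(T)]=O\Big(\sqrt T+\frac{d^2T}{V^2}\log T\Big).
\]
If $V\ge\sqrt{dT}$, the regret bound can be replaced by $O(\sqrt T)$.
\item[(ii)] Let $d\ge c^{-2}$ and $0<V\le c^2\sqrt{dT}/2$. An algorithm with $\bbE[\Violation(T)]\le V$ on all instances has $\bbE[\Regret(T)]=\Omega(\min\{T,\sqrt T+d^2T/V^2\})$ on some instance.
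\item[(iii)] The minimax rate is $\widetilde\Theta(\sqrt T+d^{2/3}T^{1/3})$.
\end{enumerate}
\end{corollary}

For $\sqrt T\ll d\ll T$ the trade-off has a jump. As the allowed violation grows from $d$ to $\sqrt{dT}$, the optimal regret falls from $T$ to $d$. Within a further polylogarithmic factor of violation, it drops to $\sqrt T$.

\subsection{Overview of Proofs}

For oblivious losses, the actions that beat the relaxed benchmark form a convex set that is independent of the sample, and we show that $\hatK$ misses this set. For adaptive losses, we prove deterministic regret and violation inequalities, and then a deviation bound that holds for any sequence of affine minorants of the constraints. Conditions (a) and (b) correspond to two choices of minorants. For the lower bound, the adversary looks at the constraints once, at time $T/2$, and finds an action that has been unusually cheap so far. It then either rewards that action or stops rewarding anything.

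\section{Analysis under Oblivious Losses}\label{sec:oblivious}

\begin{lemma}\label{lem:value}
Let $F$ be a fixed continuous convex function on $\calX$, let $\alpha$ be as in Theorem~\ref{thm:oblivious}, and let $F^\star=\min\{F(x):x\in\calX,\ \bar g(x)\le\alpha\}$. With probability at least $1-\delta$, every $u\in\hatK$ has $F(u)\ge F^\star$.
\end{lemma}
\begin{proof}
Let $\mathcal C$ be the closure of $\{x\in\calX:F(x)<F^\star\}$, which we may assume to be nonempty. It is a nonrandom compact convex set, and $\bar g\ge\alpha$ on $\mathcal C$. Let $z_1,\dots,z_T$ be the iterates of projected subgradient descent on $g_1,\dots,g_T$ over $\mathcal C$ with step size $1/\sqrt T$. By Lemma~\ref{lem:ogd},
\[
 \min_{u\in\mathcal C}\sum_{t=1}^Tg_t(u)\ge\sum_{t=1}^Tg_t(z_t)-\sqrt T .
\]
Given $g_1,\dots,g_{t-1}$, the variable $g_t(z_t)\in[-1,1]$ has mean $\bar g(z_t)\ge\alpha$. By the Azuma--Hoeffding inequality, with probability at least $1-\delta$ the right-hand side is at least $\alpha T-\sqrt{2T\log(1/\delta)}-\sqrt T=\sqrt T>0$. On this event $\mathcal C\cap\hatK=\emptyset$.
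\end{proof}

\subsection{Proof of Theorem~\ref{thm:oblivious}}

Condition on the losses and let $F=\sum_tf_t$. The shifted constraints are i.i.d.\ and bounded by $2$. Since $\bar g\le1$, the set on which their mean is nonpositive is $\{\bar g\le\alpha\}$. Lemma~\ref{lem:source} therefore bounds $\sum_tf_t(x_t)-F^\star$ and $\Violation(T)-T\min\{\alpha,1\}$ by the stated quantities, with probability at least $1-\delta$. We have $F\ge F^\star$ on $\calK$, and by Lemma~\ref{lem:value} also on $\hatK$ with probability at least $1-\delta$. Finally, $\alpha T=O(\sqrt T\log(T/\delta))$. \qed

\section{Analysis under Adaptive Losses: Upper Bounds}\label{sec:upper}

We use the notation $\bar\lambda$, $\omega(u)$ and $H(u)$ from \eqref{eq:omegaH}. Note that $\bar\lambda\le M_T$ and $\sqrt T\le\nu$. The first two lemmas hold for every sequence of losses and constraints.

\begin{lemma}\label{lem:violation}
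In Algorithm~\ref{alg:savings}, $0<\lambda_{t+1}\le2\lambda_t$ for all $t$, and
\[
 \Violation(T)\le9A\log(2AM_T)+2A .
\]
\end{lemma}
\begin{proof}
Let $e_t=g_t(x_t)-R_t$, and suppose that $\lambda_1,\dots,\lambda_t>0$. For $\tau\le t$ we have $s_\tau\in(0,1]$, so $R_\tau\ge-1$, $e_\tau\le2$ and $\lambda_{\tau+1}\le(1+\frac1{4A})\lambda_\tau$. Hence $M_t\le(1+\frac1{4A})M_{t-1}$, which gives $R_t\le\frac14+1$. Thus $|e_t|\le3$ and $|e_t|/(8A)\le\frac12$. The first claim follows by induction.

Since $\log(1+a)\ge a-a^2$ for $|a|\le\frac12$, and $A^2\ge T$,
\[
 \sum_{t=1}^Te_t\le8A\log\frac{\lambda_{T+1}}{\lambda_1}+\frac{9T}{8A}\le8A\log(2AM_T)+2A .
\]
Moreover, $\sum_t(S_t/T-s_t)\le S_T-S_T=0$ and $(M_t-M_{t-1})/M_t\le\log(M_t/M_{t-1})$. So $\sum_tR_t\le A\log(AM_T)$. Adding the two bounds proves the second claim.
\end{proof}

\begin{lemma}\label{lem:regret}
Let $\Delta=\sqrt T+9+W+W\log(1+TM_T/W)$. For every $u\in\calX$,
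\[
 \sum_{t=1}^T\big(f_t(x_t)-f_t(u)\big)\le\Delta+\sum_{t=1}^T\lambda_t\ell_t(u;x_t)-(A-\sqrt T)M_T-\bar\lambda S_T .
\]
\end{lemma}
\begin{proof}
The step sizes are nonincreasing, and the update direction in round $t$ has norm at most $1+M_t$. By convexity of $f_t$ and Lemma~\ref{lem:ogd},
\begin{equation}\label{eq:primal}
 \sum_{t=1}^T\big(f_t(x_t)-f_t(u)\big)+\sum_{t=1}^T\lambda_t\big(g_t(x_t)-\ell_t(u;x_t)\big)\le\sqrt T(1+M_T).
\end{equation}
It remains to bound $\sum_t\lambda_tg_t(x_t)$ from below. The dual update telescopes:
\[
 \sum_{t=1}^T\lambda_t\big(g_t(x_t)-R_t\big)=8A(\lambda_{T+1}-\lambda_1)\ge-8 .
\]
Whenever $M_t>M_{t-1}$ we have $\lambda_t=M_t$. So the first part of $R_t$ contributes $A(M_T-M_0)=AM_T-1$ to $\sum_t\lambda_tR_t$. The deposits satisfy
\[
 \sum_{t=1}^T\lambda_ts_t=W\sum_{t=1}^T\frac{\Lambda_t-\Lambda_{t-1}}{\Lambda_t}\le W\log\frac{\Lambda_T}{W}\le W\log\Big(1+\frac{TM_T}W\Big).
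\]
For the releases, we exchange the order of summation and use $s_\tau\sum_{t<\tau}\lambda_t\le W$:
\[
 \sum_{t=1}^T\lambda_t\frac{S_t}T=\frac1T\sum_{\tau=1}^Ts_\tau\Big(T\bar\lambda-\sum_{t<\tau}\lambda_t\Big)\ge\bar\lambda S_T-W .
\]
Altogether, $\sum_t\lambda_tg_t(x_t)\ge AM_T+\bar\lambda S_T-(\Delta-\sqrt T)$. Substituting into \eqref{eq:primal} proves the lemma.
\end{proof}

We turn to concentration. A \emph{minorant sequence} is a sequence of affine functions $m_1,\dots,m_T$ such that $m_t$ is $\calF_t$-measurable, $\|\nabla m_t\|\le1$, and $-2\le m_t\le g_t$ on $\calX$. We write $\bar m_t=\bbE[m_t\mid\calF_{t-1}]$.

\begin{lemma}\label{lem:affine}
Let $\{m_t\}$ be a minorant sequence. Let $w_t>0$ be $\calF_{t-1}$-measurable, with $w_1$ nonrandom and $w_{t+1}\le2w_t$. With probability at least $1-2Te^{-\iota}$, for all $u\in\calX$,
\[
 \Big|\sum_{t=1}^Tw_t\big(m_t(u)-\bar m_t(u)\big)\Big|\le\nu\max_{t\in[T]}w_t .
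\]
\end{lemma}
\begin{proof}
Fix $x_0\in\calX$ and let $\zeta_t=(m_t(x_0)-\bar m_t(x_0),\ \nabla m_t-\nabla\bar m_t)\in\bbR^{1+d}$. These are martingale differences with $\|\zeta_t\|^2\le3^2+2^2=13$. Also $m_t(u)-\bar m_t(u)=\zeta_t^\top(1,u-x_0)$, where $\|(1,u-x_0)\|\le\sqrt2$. By Lemma~\ref{lem:pinelis} and a union bound, with probability at least $1-2Te^{-\iota}$,
\[
 \Big\|\sum_{t=1}^T\min\{w_t,2^jw_1\}\,\zeta_t\Big\|\le2^jw_1\sqrt{26T\iota}\qquad\text{for }j=0,\dots,T-1 .
\]
One of these $j$ satisfies $\max_tw_t\le2^jw_1\le2\max_tw_t$. The claim follows because $2\sqrt2\sqrt{26}\le15$.
\end{proof}

The next lemma shows that the dimension enters only through the expected gap between $g_t$ and its minorant.

\begin{lemma}\label{lem:overfit}
Let $\{m_t\}$ be a minorant sequence and let $B(u)=\sum_{t=1}^T(\bar g(u)-\bar m_t(u))$. With probability at least $1-3Te^{-\iota}$, the conclusion of Lemma~\ref{lem:affine} holds for $w_t\equiv1$, and for all $u\in\calX$,
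\[
 \sum_{t=1}^T\big(\bar g(u)-g_t(u)\big)\le\nu+3\kappa+3\sqrt{\kappa B(u)} .
\]
\end{lemma}
\begin{proof}
Let $b_t=g_t-m_t$ and $\bar b_t=\bar g-\bar m_t=\bbE[b_t\mid\calF_{t-1}]$. Both are $2$-Lipschitz on $\calX$ with values in $[0,3]$. Fix $u$ and $\theta>0$. Since $e^{-a}\le1-a+a^2/2$ for $a\ge0$, and $b_t^2\le3b_t$,
\[
 \bbE\big[e^{-\theta b_t(u)}\mid\calF_{t-1}\big]\le\exp\big(-\theta\bar b_t(u)+\tfrac32\theta^2\bar b_t(u)\big).
\]
Hence $\exp\big(\theta\sum_t(\bar b_t(u)-b_t(u))-\frac32\theta^2B(u)\big)$ has expectation at most $1$. Take $\theta=1/j$. By Markov's inequality, except with probability $e^{-\kappa}$,
\begin{equation}\label{eq:net}
 \sum_{t=1}^T\big(\bar b_t(u)-b_t(u)\big)\le\frac{3B(u)}{2j}+\kappa j .
\end{equation}
The set $\calX$ contains a $(1/T)$-net with at most $(3T)^d$ points. So, except with probability $Te^{-\iota}$, \eqref{eq:net} holds for all net points and all $j\in[T]$. Moving to the nearest net point changes the left-hand side by at most $4$ and $B$ by at most $2$. Thus \eqref{eq:net} holds for all $u\in\calX$ with $7$ added on the right.

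Choose $j=\lfloor\sqrt{B(u)/\kappa}\rfloor+1$, which lies in $[T]$ because $B(u)\le3T$ and $\kappa>4$. The right-hand side becomes at most $\frac52\sqrt{\kappa B(u)}+\kappa+7\le3\sqrt{\kappa B(u)}+3\kappa$. Finally, $\bar g-g_t=(\bar b_t-b_t)+(\bar m_t-m_t)$, and Lemma~\ref{lem:affine} with unit weights bounds the sum of the last terms by $\nu$.
\end{proof}

We use three minorant sequences. The first consists of the tangents $\ell_t(\cdot;x_t)$ seen by the algorithm. For the second, fix $z_1\in\calX$ and define the nonrandom points $z_{\tau+1}=\proj_\calX(z_\tau-\bbE[\nabla g_1(z_\tau)]/\sqrt T)$. The second and third sequences are
\[
 m_t^0(u)=\frac1T\sum_{\tau=1}^T\ell_t(u;z_\tau),
 \qquad
 m_t^1(u)=\frac1{\Lambda_t}\Big(-W+\sum_{\tau=1}^t\lambda_\tau\ell_t(u;x_\tau)\Big).
\]
Each is a convex combination of tangents of $g_t$ and the constant $-1$, so each is a minorant sequence. They appear only in the analysis.

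\begin{lemma}\label{lem:gaps}
The function $\bar m^0_t=\bar m^0$ does not depend on $t$, and for all $u\in\calX$,
\[
 T\bar m^0(u)\ge-\eps T-\sqrt T,
 \qquad
 \sum_{t=1}^T\big(\bar g(u)-\bar m_t^1(u)\big)\le S_T\Big(2+\frac{H(u)}W\Big).
\]
\end{lemma}
\begin{proof}
We have $T\bar m^0_t(u)=\sum_\tau\bar g(z_\tau)-\sum_\tau\bbE[\nabla g_1(z_\tau)]^\top(z_\tau-u)$. The first sum is at least $-\eps T$, and the second is at most $\sqrt T$ by Lemma~\ref{lem:ogd}. Next, $\lambda_\tau$ and $x_\tau$ are $\calF_{t-1}$-measurable for $\tau\le t$, and $g_t$ is independent of $\calF_{t-1}$. Therefore
\[
 \bar g(u)-\bar m^1_t(u)=\frac{W(\bar g(u)+1)+\sum_{\tau\le t}\lambda_\tau(\bar g(u)-\bar\ell(u;x_\tau))}{\Lambda_t}
 \le\frac{2W+H(u)}{\Lambda_t}=s_t\Big(2+\frac{H(u)}W\Big),
\]
since every term of $H(u)$ is nonnegative. Summing over $t$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

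Apply Lemma~\ref{lem:affine} with weights $\lambda_t$ to $\{\ell_t(\cdot;x_t)\}$ and to $\{m^0_t\}$. Apply Lemma~\ref{lem:overfit} to $\{m^0_t\}$ and to $\{m^1_t\}$. All four conclusions hold with probability at least $1-10Te^{-\iota}=1-\delta$, and we work on this event. The first conclusion gives, for all $u\in\calX$,
\begin{equation}\label{eq:weighted}
 \sum_{t=1}^T\lambda_t\ell_t(u;x_t)\le\nu M_T+\bar\lambda\,\omega(u)-H(u).
\end{equation}

\paragraph{Step 1: the multipliers and the violation.}
Let $\hat x$ minimize $\bar g$, so that $\omega(\hat x)=-\eps T$. The regret against $\hat x$ is at least $-T$. Lemma~\ref{lem:regret}, \eqref{eq:weighted} and $A\ge5\nu$ give
\begin{equation}\label{eq:apriori}
 3\nu M_T+\eps T\bar\lambda\le T+\Delta .
\end{equation}
Since $\log(1+a)\le\sqrt a$ and $W\le T$, we have $W\log(1+TM_T/W)\le T\sqrt{M_T}\le M_T+T^2/4$. As $\nu\ge15$, \eqref{eq:apriori} yields $44M_T\le3T+9+T^2/4$. Hence $M_T\le T^2$ and $\Delta=O(\sqrt T+W\log T)$. If $A\le T$, Lemma~\ref{lem:violation} gives $\Violation(T)=O(A\log T)$. If $A>T$, this bound is trivial.

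If $\Delta>T$, the regret bound is trivial as well. So assume $\Delta\le T$. Then \eqref{eq:apriori} gives
\begin{equation}\label{eq:price}
 \eps\bar\lambda\le2 .
\end{equation}
Fix $u\in\calK\cup\hatK$, and write $\omega=\omega(u)$ and $H=H(u)$. We will show that
\begin{equation}\label{eq:goal}
 \sum_{t=1}^T\lambda_t\ell_t(u;x_t)\le(A-\nu)M_T+\bar\lambda S_T+3W .
\end{equation}
By Lemma~\ref{lem:regret}, this implies $\Regret(T)\le\Delta+3W$, as required. If $\omega\le0$, then \eqref{eq:goal} follows from \eqref{eq:weighted}. So let $\omega>0$. Then $u\in\hatK$, and hence $\omega\le\sum_t(\bar g(u)-g_t(u))$.

\paragraph{Step 2: condition (a) with $\eps T\le\kappa$.}
Here $A\ge5\nu+\eps T$. Since $\sum_tg_t(u)\le0$, the unweighted bound for $\{m_t^0\}$ and Lemma~\ref{lem:gaps} give
\[
 0\le\sum_{t=1}^T\big(g_t(u)-m^0_t(u)\big)\le\nu-T\bar m^0(u)\le2\nu+\eps T .
\]
In particular $T\bar m^0(u)\le\nu$, so the weighted bound for $\{m^0_t\}$ gives $\sum_t\lambda_tm^0_t(u)\le2\nu M_T$. As $\ell_t(u;x_t)\le g_t(u)$ and $g_t(u)\ge m_t^0(u)$,
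\[
 \sum_{t=1}^T\lambda_t\ell_t(u;x_t)\le\sum_{t=1}^T\lambda_tm^0_t(u)+M_T\sum_{t=1}^T\big(g_t(u)-m^0_t(u)\big)\le(4\nu+\eps T)M_T .
\]
This implies \eqref{eq:goal}.

\paragraph{Step 3: condition (a) with $\eps T>\kappa$.}
Here $A\ge5\nu+21\sqrt{\kappa\eps T}$. For $\{m^0_t\}$, Lemma~\ref{lem:gaps} gives $B(u)\le\omega+\eps T+\sqrt T$. By Lemma~\ref{lem:overfit} and the AM--GM inequality,
\[
 \omega\le\nu+3\kappa+3\sqrt{\kappa\eps T}+3\sqrt{\kappa(\omega+\sqrt T)}
 \le\nu+\frac{15}2\kappa+3\sqrt{\kappa\eps T}+\frac{\omega+\sqrt T}2 .
\]
Since $\kappa\le\sqrt{\kappa\eps T}$, we obtain $\omega\le3\nu+21\sqrt{\kappa\eps T}\le A-2\nu$. Now \eqref{eq:goal} follows from \eqref{eq:weighted}.

\paragraph{Step 4: condition (b).}
Lemmas~\ref{lem:overfit} and~\ref{lem:gaps} for $\{m^1_t\}$, followed by the AM--GM inequality, give
\[
 \omega\le\nu+3\kappa+3\sqrt{\kappa S_T(2+H/W)}\le\nu+S_T+\frac{15}2\kappa+\frac{9\kappa}{4W}H .
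\]
By \eqref{eq:price} and (b), $\bar\lambda\kappa\le2W/5$. Multiplying by $\bar\lambda$ therefore gives $\bar\lambda\omega\le\nu M_T+\bar\lambda S_T+3W+H$. Substituting this into \eqref{eq:weighted} cancels $H$ and proves \eqref{eq:goal}. \qed

\section{Analysis under Adaptive Losses: Lower Bound}\label{sec:lower}

We build the instance on $\calX'=[0,1]\times\{z\in\bbR^{d-1}:\|z\|\le1\}$, with subgradients of norm at most $9$ and constraint values in $[-2,2]$. Replacing $\calX'$ by $\calX'/3$ and each function $\phi$ by $x\mapsto\phi(3x)/27$ restores Assumption~\ref{as:bounded}. This divides the margin, the regret and the violation by $27$. Put
\[
 n=\frac T2,\qquad\beta=27\eps,\qquad k=\min\Big\{\frac d{1280},\frac{\beta n}{64}\Big\},\qquad
 \sigma=\sqrt{\frac k{\beta n}},\qquad q=\frac\beta{1-\sigma}.
\]
If $c$ is small enough, then $\beta\le\frac14$ and $k\ge256$. Since $\sigma\le\frac18$, we have $\beta\le q\le\frac87\beta\le\frac12$ and $k\le\sigma^2qn\le\frac87k$.

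Let $N=\lfloor e^{40k}\rfloor$. There are unit vectors $v_1,\dots,v_N\in\bbR^{d-1}$ with $v_i^\top v_j\le\frac12$ for $i\ne j$. Indeed, for normalized random sign vectors each pair fails with probability at most $e^{-(d-1)/8}$ by Hoeffding's inequality, and $N^2\le e^{d/16}\le e^{(d-1)/8}$. Define
\[
 h_j(z)=[8v_j^\top z-7]_+ .
\]
On the unit ball $h_j\in[0,1]$, and at most one $h_j(z)$ is positive because $\|v_i+v_j\|\le\sqrt3<\frac74$. The constraints are
\[
 g_t(y,z)=qy+\sum_{j=1}^N\xi_{t,j}h_j(z)-\beta,
\]
where the $\xi_{t,j}$ are independent Bernoulli variables with mean $q$. These functions are convex and obey the stated bounds. Their mean is $\bar g(y,z)=q(y+\sum_jh_j(z))-\beta$, whose minimum is $-\beta$.

Let $C_j=\sum_{t\le n}\xi_{t,j}$, and let $J$ be the first index that minimizes $C_j$. On its own, the mean constraint allows only $h_J(z)\le1-\sigma$. The next lemma shows that the realized constraints allow almost $h_J(z)=1$.

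\begin{lemma}\label{lem:lucky}
There is a random $r\in[0,1]$ with $\bbE[1-r]\le\sigma/8$ such that $(0,\frac{7+r}8v_J)\in\hatK$ always.
\end{lemma}
\begin{proof}
Let $\theta=(1-2\sigma)qn$. We first bound $\bbP(C_1\le\theta)$ from below. Under a second measure $\bbP'$, let $\xi_{1,1},\dots,\xi_{n,1}$ be independent Bernoulli variables with mean $q'=(1-4\sigma)q$. Chebyshev's inequality gives $\bbP'(C_1>\theta)\le qn/(2\sigma qn)^2\le\frac12$. The second moment of $d\bbP'/d\bbP$ under $\bbP$ is
\[
 \Big(1+\frac{(q-q')^2}{q(1-q)}\Big)^n\le e^{32\sigma^2qn}\le e^{37k}.
\]
By the Cauchy--Schwarz inequality, $\bbP(C_1\le\theta)\ge e^{-37k}/4\ge e^{-38k}$.

Since $N-1\ge e^{39k}$, the probability that $C_2,\dots,C_N$ all exceed $\theta$ is at most $\exp(-e^k)\le1/k$. Outside this event $C_J\le\theta$. The event is independent of $C_1$, and $C_J\le C_1$. Hence
\[
 \bbE[C_J-\theta]_+\le\frac{\bbE[C_1-\theta]_+}k\le\frac{2\sigma qn+\sqrt{qn}}k\le\frac{3\sqrt k+1}k\sqrt{qn}\le\sqrt{qn}.
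\]
The index $J$ is determined by the first $n$ rounds, so $C'=\sum_{t>n}\xi_{t,J}$ is binomial with parameters $n$ and $q$. Thus $\bbE[C'-qn]_+\le\sqrt{qn}$. Let $C=C_J+C'$. As $\theta+qn=2\beta n$, we get $\bbE[C-2\beta n]_+\le2\sqrt{qn}$.

Take $r=2\beta n/\max\{C,2\beta n\}$. Then
\[
 \bbE[1-r]\le\frac{\bbE[C-2\beta n]_+}{2\beta n}\le\frac2{\sqrt{\beta n}}=\frac{2\sigma}{\sqrt k}\le\frac\sigma8 .
\]
At $z=\frac{7+r}8v_J$ we have $h_J(z)=r$ and $h_j(z)=0$ for $j\ne J$. So $\sum_tg_t(0,z)=rC-2\beta n\le0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Both strategies use $f_t(y,z)=-\sigma y/8$ for $t\le n$. For $t>n$, strategy $0$ uses $f_t=0$, and strategy $1$ uses
\[
 f_t(y,z)=8(1-v_J^\top z)\ \ge\ 1-h_J(z).
\]
Write $\bbE_0,\bbE_1$ for the corresponding expectations and $x_t=(y_t,z_t)$ for the learner's actions. Let $Y=\sum_{t\le n}y_t$ and $Z=\sum_{t>n}h_J(z_t)$. The strategies agree in the first half, so $\bbE_0[Y]=\bbE_1[Y]$.

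The point $(1-\sigma,0)$ has constraint value $0$ in every round, so it lies in $\hatK$. Hence
\begin{equation}\label{eq:reg0}
 \bbE_0[\Regret(T)]\ge\frac\sigma8\big((1-\sigma)n-\bbE_1[Y]\big).
\end{equation}
Under strategy $1$, the learner's total loss is at least $-\sigma n/8+n-Z$. The comparator of Lemma~\ref{lem:lucky} has total loss $n(1-r)$. Hence
\begin{equation}\label{eq:reg1}
 \bbE_1[\Regret(T)]\ge n-\bbE_1[Z]-\frac{\sigma n}4 .
\end{equation}

Suppose that both expected regrets are at most $\sigma^2n/32$. Then \eqref{eq:reg0} gives $\bbE_1[Y]\ge(1-\frac54\sigma)n$, and \eqref{eq:reg1} gives $\bbE_1[Z]\ge(1-\frac12\sigma)n$. Since $g_t$ is independent of $x_t$,
\[
 \bbE_1[\Violation(T)]=\sum_{t=1}^T\bbE_1[\bar g(x_t)]\ge q\,\bbE_1[Y+Z]-2(1-\sigma)qn\ge\frac{\sigma qn}4 .
\]
So either one of the expected regrets exceeds $\sigma^2n/32$, or the expected violation under strategy $1$ is at least $\sigma qn/4$. Finally,
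\[
 \sigma^2n=\frac k\beta=\Omega\big(\min\{d/\eps,T\}\big),\qquad
 \sigma qn\ge\sqrt{k\beta n}=\Omega\big(\min\{\sqrt{d\eps T},\eps T\}\big).
\]
Rescaling the instance and decreasing $c$ if necessary completes the proof. \qed

\medskip
The same instance shows why saving is necessary. If $\bbE_1[\Regret(T)]\le\sigma n/4$, then by \eqref{eq:reg1} the expected violation in the second half alone is at least $q\bbE_1[Z]-\beta n\ge\sigma qn/2$. For constant $\eps$ and $d\le T$, both $\sigma n$ and $\sigma qn$ are of order $\sqrt{dT}$. A total violation of smaller order therefore requires underspending of order $\sqrt{dT}$ in the first half.

\section{Conclusion}

Under i.i.d.\ constraints, comparators that are feasible in hindsight cost nothing extra when the losses are oblivious. When the losses react to past constraints, the cost depends polynomially on the dimension and on the Slater margin, and we have determined it up to logarithmic factors. Three questions remain. The logarithmic gaps are open. Our analysis treats a single constraint and a known horizon. Lastly, our lower bound uses an adversary who sees the past constraints, and we do not know the rate against one who sees only the learner's actions.

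\appendix

\section{Deferred Proofs of Section~\ref{sec:results}}\label{app:deferred}

We apply Theorem~\ref{thm:upper} with $\delta=1/T$. Then $\nu=O(\sqrt{T\log T})$ and $d\le\kappa=O(d\log T)$. Since regret and violation are at most $T$, its bounds also hold in expectation.

We also use the classical lower bound. Let $\calX$ be a unit segment, identified with $[0,1]$, let $g_t\equiv-\eps$, and let $f_t(x)=\pm x$ with independent uniform signs. Every algorithm then has expected regret $\Omega(\sqrt T)$.

\begin{proof}[Proof of Corollary~\ref{cor:margin}]
Taking $W=1$ and equality in (a) gives the upper bound $\widetilde O(\sqrt T+\min\{\eps T,\sqrt{d\eps T}\})$. If $5\kappa\le\eps T$, taking $A=5\nu$ and $W=5\kappa/\eps$ gives $\widetilde O(\sqrt T+d/\eps)$. Otherwise $T=\widetilde O(d/\eps)$, and the latter bound is trivial.

For the lower bound, if $d<1/c$ or $\eps T<1/c$, the minimum in the statement is $O(\sqrt T)$ and the classical bound suffices. Otherwise we combine the classical bound with Theorem~\ref{thm:lower}, noting that $\eps T\le T$.
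\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:free}]
(i) Take $A=5\nu+47\kappa V/d=O(V\log T)$ and $W=\max\{1,d^2T/V^2\}\le T$. If (b) fails, then $\eps<5\kappa V^2/(d^2T)$. Hence $21\sqrt{\kappa\eps T}\le21\sqrt5\,\kappa V/d\le47\kappa V/d$, and (a) holds. So Theorem~\ref{thm:upper} applies for every margin. If $V\ge\sqrt{dT}$, then $\kappa V/d\ge\sqrt{\kappa T}$. Thus (a) holds for every $\eps\le1$, and we may take $W=1$.

(ii) Let $\eps=\max\{cd/T,\ 4V^2/(c^3dT)\}$. The hypotheses give $1/(cT)\le\eps\le c$. Since $\eps T\ge cd$,
\[
 c\min\{\eps T,\sqrt{d\eps T}\}\ge c\sqrt{cd\eps T}\ge2V .
\]
This excludes the second alternative of Theorem~\ref{thm:lower}. So on some instance the expected regret is at least $c\min\{T,d/\eps\}=\Omega(\min\{T,d^2T/V^2\})$. The classical bound supplies the term $\sqrt T$.

(iii) For the upper bound, use (i) with $V=\max\{\sqrt T,d^{2/3}T^{1/3}\}$. For the lower bound, use Corollary~\ref{cor:margin} with $\eps=c(d/T)^{1/3}$. Each of $\eps T$, $\sqrt{d\eps T}$ and $d/\eps$ is then at least $c\,d^{2/3}T^{1/3}$.
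\end{proof}

\section{Auxiliary Lemmas}\label{app:aux}

\begin{lemma}[\citealp{zinkevich2003}]\label{lem:ogd}
Let $\mathcal C$ be a compact convex set of diameter at most $1$. Let $z_1\in\mathcal C$ and $z_{t+1}=\proj_{\mathcal C}(z_t-\eta_tp_t)$, where the vectors $p_t$ are arbitrary and $\eta_1\ge\dots\ge\eta_T>0$. Then for every $u\in\mathcal C$,
\[
 \sum_{t=1}^Tp_t^\top(z_t-u)\le\frac1{2\eta_T}+\frac12\sum_{t=1}^T\eta_t\|p_t\|^2 .
\]
\end{lemma}

\begin{lemma}[{\citealp[Theorem 3.5]{pinelis1994}}]\label{lem:pinelis}
Let $\zeta_1,\dots,\zeta_T$ be martingale differences in a Euclidean space with $\|\zeta_t\|\le b$ almost surely. For every $a>0$, we have $\bbP\big(\|\sum_t\zeta_t\|>b\sqrt{2Ta}\big)\le2e^{-a}$.
\end{lemma}

\begin{lemma}[{\citealp[Sections 5.1 and 5.2]{yu2026}}]\label{lem:source}
Consider oblivious convex losses and i.i.d.\ convex constraints with $\calK\ne\emptyset$. Suppose that the diameter, the subgradients and the constraint values are bounded by known constants. For every $\delta\in(0,1)$, their Algorithm~1 can be tuned so that, with probability at least $1-\delta$, its regret against the best point of $\calK$ is $O(\sqrt T+\sqrt{\log(1/\delta)})$ and its violation is $O(\sqrt T\log(T/\delta)+\log^{3/2}(T/\delta))$. For $\mu$-strongly convex losses, it can be tuned to have regret $O_\mu(\log T+\sqrt{\log(1/\delta)})$ with the same violation. The hidden constants depend on the given bounds but not on $d$ or $\eps$.
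\end{lemma}

\end{document}
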